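# Structural Convergence of Networks of Positive Feedback Loops: A Complete Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which positive feedback loops converge to the set of equilibria in every undirected network of identical, diffusively coupled copies, for all monotone Lipschitz regulatory functions of which one is bounded. Degradation is linear, each link is linear or regulatory, and any set of species may diffuse on a common graph. When some species diffuses, convergence holds in exactly two cases. In the first there is one regulatory link and at most four species, at most two of which diffuse. In the second there are at most three species and two regulatory links, which enclose a single non-diffusing species. Without diffusion, exactly two further loops converge. For every other loop and all rate constants, we construct a network of bistable, piecewise affine compartments with a non-attracting periodic orbit.

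## I. Introduction

Positive feedback allows a cell to store a decision. Autoinduction loops [3] and the genetic toggle switch [2] are the standard examples, and in a population such switches interact by exchanging molecules. A modeler must choose how many intermediate species to retain, which reactions to treat as linear, and which molecules cross the membrane. One would like to know which choices guarantee that the population settles to a steady state, whatever the kinetics and the contact graph.

Under an irreducibility hypothesis, monotone systems theory gives convergence from almost every initial condition [4]–[6]. Villani and Scardovi [1] obtained convergence from *every* initial condition, on every undirected graph and without irreducibility, for two-species loops with one diffusing species. Their proof uses Angeli's counterclockwise input-output dynamics [7], [8]. They propose more general compartments and quorum sensing as future work.

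For an isolated loop with one nonlinearity, Selgrade studied the asymptotic behavior [9] and found Hopf bifurcations with five species [10]. Jiang [11] constructed a Lyapunov function for four species and derived a sufficient condition for convergence. Isolated loops also obey a Poincaré–Bendixson theorem [12], but coupling destroys the cyclic structure on which it rests. Diffusion can create oscillations and chaos in other classes of compartments, by destabilizing a synchronous equilibrium [13], [14].

In this paper we classify the positive loops for which the conclusion of [1] holds for all regulatory functions and all undirected graphs (Theorem III.1). The answer is independent of the rate constants. It has three parts.

Our first result is convergence for the admissible loops. These include four-species autoinduction loops with up to two diffusing species. With one diffusing species, the proof also covers quorum sensing. We claim no novelty for isolated loops with one nonlinearity or at most three species.

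Our second result gives oscillations with ordinary ramp regulation. In particular, the theorem of [1] fails on a line of four compartments once both species diffuse.

Our last result gives oscillations that linearization cannot detect. For example, a toggle switch with explicit mRNA stages always converges in isolation. If one of its species diffuses, the network still has no nonzero imaginary eigenvalue at any equilibrium, yet it has a periodic orbit for suitable staircase regulatory functions.

The networks are monotone, so none of these orbits is attracting [5]. They do exclude convergence of all solutions, and hence any strict Lyapunov function.

Section II sets up the model. Section III states the classification and proves convergence. Sections IV and V construct the periodic orbits, and Section VI applies the result to standard circuits.

## II. A Class of Networks of Positive Feedback Loops

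### A. A class of loops

A compartment is described by

$$\dot x_a=-\gamma_a x_a+g_a(x_{a-1}),\qquad a=1,\dots,n,\qquad x_0=x_n, \tag{1}$$

with $\gamma_a>0$ and nonnegative concentrations. Each link $a-1\to a$ is declared either *linear*, meaning $g_a(x)=V_ax$ with $V_a>0$, or *regulatory*. Each regulatory link is declared activating or repressing.

**Assumption 1.** There are $m\ge1$ regulatory links, an even number of which are repressing. Their functions are nonnegative and Lipschitz, nondecreasing if activating and nonincreasing if repressing. At least one of them is bounded.

Cutting the loop at its regulatory links divides the species into $m$ *segments*. The cyclic list of their lengths is the *type* of the loop. The model of [1] has type $(1,1)$. A toggle switch with two mRNAs and two proteins has type $(2,2)$.

### B. Interconnected loops

Let $L$ be the Laplacian of an undirected graph with $N$ nodes and nonnegative weights. Let $X_a\in\mathbb R^N$ collect the concentrations of species $a$. With scalar functions acting entrywise, the network is

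$$\dot X_a=-(\gamma_aI+d_aL)X_a+g_a(X_{a-1}),\qquad d_a\ge0. \tag{2}$$

Species $a$ *diffuses* if $d_a>0$. Following the loop from a bounded link shows that all forward solutions are bounded.

**Definition II.1.** Fix the kind and sign of each link and the rates $\gamma_a,d_a,V_a$. The loop is *structurally convergent* if, for every graph and all regulatory functions satisfying Assumption 1, every $\omega$-limit set of (2) consists of equilibria.

In that case each solution converges to a single equilibrium whenever the equilibria are isolated, because $\omega$-limit sets are connected.

### C. A normal form

Let $Y_j$ be the last species of the segment $S_j$, with $Y_0=Y_m$, and write $\partial=d/dt$. Absorb the constants $V_a$ into the regulatory functions. Then (2) is equivalent to

$$P_j(\partial,L)Y_j=f_j(Y_{j-1}),\qquad P_j(s,\lambda)=\prod_{a\in S_j}(s+\gamma_a+d_a\lambda). \tag{3}$$

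Along a forward solution, the derivatives of $Y_j$ up to order $|S_j|$ are bounded. We use three reductions.

1. *Signs.* Since the number of repressing links is even, changing the sign of all variables in suitable segments makes every $f_j$ nondecreasing.
2. *Constants.* Adding a constant to $f_j$ translates the variables of $S_j$, and this can be compensated in the argument of $f_{j+1}$. Hence examples may use bounded nondecreasing functions $\mathbb R\to\mathbb R$. Once signs are restored and the functions are made nonnegative, all equilibria and periodic solutions are nonnegative.
3. *Merging.* In an example we may assign bounded functions to only some regulatory links. We let the others be the identity on a sufficiently large interval and constant outside it. For equilibria and periodic solutions, this merges adjacent segments.

The equilibria of (1) correspond to the fixed points of the *characteristic*

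$$\chi=\frac{f_m}{P_m(0,0)}\circ\cdots\circ\frac{f_1}{P_1(0,0)}.$$

We call (1) *bistable* if it has exactly three equilibria and the outer two are asymptotically stable. In all our examples some $f_j$ is locally constant at each outer equilibrium. The loop is then locally a cascade of stable systems, so only the number of equilibria needs checking.

## III. Convergence Analysis

**Theorem III.1.** Under Assumption 1, and for any values of the rates, the loop is structurally convergent if and only if one of the following holds:

- **(C1)** $m=1$, $n\le4$, and at most two species diffuse.
- **(C2)** $m=2$, $n\le3$, and one segment consists of a single non-diffusing species.
- **(C3)** No species diffuses, and the type is $(1,1,1)$ or $(2,2)$.

If none holds, there are a connected graph and bounded piecewise affine regulatory functions, with the prescribed signs, such that (1) is bistable and (2) has a nonconstant periodic solution.

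Case (C2) with $n=2$ is [1, Theorem III.1]. We prove sufficiency here and the remaining assertion in Sections IV and V.

### A. Proof of sufficiency

In this section $\int$ means $\int_0^T dt$, and $O(1)$ denotes a term bounded uniformly in $T$. The following lemma is a quantitative form of the counterclockwise property in [8, Lemma III.1] and [1, Lemma III.1].

**Lemma III.1.** Let $g,k$ be nondecreasing and Lipschitz, and let $\ell>0$ be a Lipschitz constant of $g$. Suppose $x$ is bounded and continuous and $\dot w+\gamma w=g(x)$, with $\gamma>0$. Then

$$\int x\,\frac{d}{dt}k(w)\ge O(1),\qquad \int x\dot w\ge\frac1\ell\int\dot w^2+O(1). \tag{4}$$

*Proof.* Modify $g$ to have slope $\ell$ outside an interval containing the range of $x$. Then $g$ is onto, and $\xi(w)=\min\{r:g(r)=\gamma w\}$ is well defined and increasing. Monotonicity and the Lipschitz bound give

$$(x-\xi(w))\dot w=(x-\xi(w))\bigl(g(x)-g(\xi(w))\bigr)\ge\dot w^2/\ell .$$

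Multiply by $k'(w)$, where $k'$ is a bounded nonnegative Borel version of the derivative, and integrate. Since $w$ is bounded,

$$\int\xi(w)k'(w)\dot w=\int_{w(0)}^{w(T)}\xi(r)k'(r)\,dr=O(1).$$

This proves the first inequality. Taking $k(w)=w$ proves the second. ∎

It suffices to show that $\dot X_a\in L^2(0,\infty)$ for one species $a$. Indeed, $\dot X_a$ is Lipschitz in time and then tends to zero. Thus $X_a$ is constant along each complete solution in the $\omega$-limit set. There $X_{a+1}$ solves a stable linear equation with constant input and is bounded on $\mathbb R$, so it is also constant. Continuing around the loop shows that the solution is an equilibrium.

We need two elementary estimates. Let $R(\partial)$ be $\partial+A$ or $(\partial+A)(\partial+B)$, where $A,B$ are commuting symmetric positive definite matrices. Integrating exact derivatives gives, for some $c>0$,

$$\int\dot X^Tg(X)=O(1),\qquad \int\dot X^TR(\partial)X\ge c\int|\dot X|^2+O(1). \tag{5}$$

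*1) Case (C1) with $n\le2$.* Here $R(\partial)X=g(X)$, so (5) gives $\dot X\in L^2$.

*2) Case (C2), and case (C1) with $n=3$.* In both cases

$$R(\partial)X=k(W),\qquad \dot W+\gamma W=g(X).$$

For (C1), we factor out a non-diffusing species, set $W=R(\partial)X$, and let $k$ be the identity. Integration by parts and (4) give $\int\dot X^Tk(W)\le O(1)$. By (5), $\dot X\in L^2$.

*3) Case (C1) with $n=4$.* We combine (4) with the first relation in (5), in the spirit of Popov and Zames–Falb multipliers [15]. Let $\alpha,\beta$ be the degradation rates of two non-diffusing species. Let $A,B$ be the matrices $\gamma_aI+d_aL$ of the other two, and put $S=A+B$ and $M=AB$. The factors in (3) commute, so

$$W:=(\partial+\beta)(\partial^2+S\partial+M)X\qquad\text{satisfies}\qquad\dot W+\alpha W=g(X).$$

When paired with $\dot X$, even derivatives of $X$ with symmetric coefficients contribute only boundary terms. Therefore

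$$\mathcal I_1:=\int\dot X^TW=\int\Bigl[\dot X^T(M+\beta S)\dot X-|\ddot X|^2\Bigr]+O(1)$$

and

$$\mathcal I_2:=\int\dot X^Tg(X)=\int\Bigl[\dot X^T\bigl((\alpha+\beta)M+\alpha\beta S\bigr)\dot X-\ddot X^T\bigl(S+(\alpha+\beta)I\bigr)\ddot X\Bigr]+O(1).$$

By (4), $\mathcal I_1$ is bounded above. By (5), $\mathcal I_2$ is bounded. On the other hand,

$$(\alpha+\beta)\mathcal I_1-\mathcal I_2=\int\Bigl[\beta^2\dot X^TS\dot X+\ddot X^TS\ddot X\Bigr]+O(1).$$

Since $S$ is positive definite, $\dot X\in L^2$.

*4) Case (C3).* It suffices to treat one compartment. Let $y,z$ be consecutive species, with $\dot y+\alpha y=u$ and $\dot z+\beta z=h(y)$. Then

$$\int\dot y\dot z=\int\dot y\,(h(y)-\beta z)=\beta\int y\dot z+O(1).$$

Together with (4), this gives, for some $c>0$,

$$\int u\dot z=(\alpha+\beta)\int y\dot z+O(1)\ge c\int\dot z^2+O(1). \tag{6}$$

For type $(1,1,1)$, take $(u,y,z)=(f_2(x_1),x_2,x_3)$. Lemma III.1, applied to the equation for $x_1$ with $k=f_2$, gives $\int f_2(x_1)\dot x_3\le O(1)$ after integration by parts. Hence $\dot x_3\in L^2$.

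For type $(2,2)$, let the segments be $\{1,2\}$ and $\{3,4\}$. Apply (6) to $(x_1,x_2,x_3)$ and to $(x_3,x_4,x_1)$. The left sides add up to $\int\frac{d}{dt}(x_1x_3)=O(1)$. Hence $\dot x_3\in L^2$ again. ∎

### B. Quorum sensing

**Corollary III.1.** Suppose Assumption 1 and either (C1) or (C2) hold, with exactly one diffusing species $a$. Replace its coupling term in compartment $i$ by $\eta(e-x_{a,i})$, where

$$\dot e=-\gamma_ee+\eta_e\sum_i(x_{a,i}-e),\qquad \eta,\eta_e>0,\quad\gamma_e\ge0.$$

Then every $\omega$-limit set consists of equilibria.

*Proof.* Steps 1–3 use only that the linear matrices are symmetric, positive definite, commuting, and scalar for non-diffusing species. They allow the regulatory functions to depend on the compartment. Regard the medium as one more compartment, with zero regulatory functions and its other species initially zero. In the coordinate $\tilde e=\sqrt{\eta/\eta_e}\,e$, the matrix of species $a$ is symmetric, with the positive definite quadratic form

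$$\gamma_a|X_a|^2+\gamma_e\tilde e^2+\sum_i\bigl(\sqrt\eta\,x_{a,i}-\sqrt{\eta_e}\,\tilde e\bigr)^2.$$

The preceding proof therefore applies. ∎

## IV. Oscillation Analysis

A loop satisfying none of (C1)–(C3) has one of five properties:

- **(O1)** $n\ge5$.
- **(O2)** $n\le4$, $m=1$, and at least three species diffuse.
- **(O3)** Two different segments contain diffusing species.
- **(O4)** $n=4$ and some segment has length one.
- **(O5)** Some species diffuses, one segment contains all diffusing species, and exactly two species lie outside that segment.

To see this, exclude (O1)–(O4). Since (C1) fails, $m\ge2$, and the type is $(1,1)$, $(2,1)$, $(1,1,1)$ or $(2,2)$. Type $(1,1)$ would satisfy (C2). In type $(2,1)$, failure of (C2) makes the one-species segment diffuse, which gives (O5). In the last two types, failure of (C3) gives (O5).

This section treats (O1)–(O3). Put $\rho(y)=\min\{1,\max\{0,y\}\}$. A *ramp* is obtained from $\rho$ by increasing affine changes of its argument and value. These are the piecewise affine regulatory functions used in [1].

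**Proposition IV.1.** In cases (O1)–(O3), there are ramps and a connected graph for which (1) is bistable and (2) has a nonconstant periodic solution. The graph can be a single node in (O1), a complete graph in (O2), and a line of four nodes in (O3), with equal weights.

*Proof.* *1) Case (O1).* This is the classical mechanism of [10]. Merge all segments into one, with polynomial $P$. For some $\omega>0$ we have $\sum_a\arctan(\omega/\gamma_a)=2\pi$. Then $K=P(\mathrm i\omega,0)$ is real and exceeds $P(0,0)$. Take $f(x)=Kx$ on $[-1,1]$, constant outside. Then $\cos\omega t$ solves (3), and $\chi$ has exactly three fixed points.

*2) Case (O2).* Write

$$P(\mathrm i\omega,\lambda)=r_\lambda e^{\mathrm i\theta_\lambda},\qquad \theta_\lambda=\sum_a\arctan\frac{\omega}{\gamma_a+d_a\lambda}.$$

At least three species diffuse and at most one does not. We can therefore fix $\omega$ such that

$$\sum_{d_a>0}\arctan(\omega/\gamma_a)>\pi,\qquad\theta_0<3\pi/2.$$

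For all large $\lambda$ we then have $0<\theta_\lambda<\theta_0-\pi$. The quantity $-r_\lambda\sin\theta_0/(r_0\sin\theta_\lambda)$ is continuous and tends to $+\infty$ with $\lambda$. Choose a large $\lambda$ for which it is an integer $N-1$, and let $L=\lambda(I-\mathbf 1\mathbf 1^T/N)$. By this choice the following entry is real:

$$h:=[P(\mathrm i\omega,L)^{-1}]_{11}=\frac{e^{-\mathrm i\theta_0}}{Nr_0}+\frac{(N-1)e^{-\mathrm i\theta_\lambda}}{Nr_\lambda}=\frac{N-1}{Nr_\lambda}\cdot\frac{\sin(\theta_0-\theta_\lambda)}{\sin\theta_0}.$$

Since $\pi<\theta_0-\theta_\lambda<\theta_0<3\pi/2$, we obtain $0<h<1/r_\lambda\le1/P(0,\lambda)$.

The vector $\bar X=P(0,L)^{-1}e_1$ has entries $\bar X_i=b>0$ for $i\ge2$, and $\bar X_1=b+1/P(0,\lambda)$. For a large constant $K>1$, set

$$f(x)=\min\bigl\{K,\max\{0,\,1+(x-\bar X_1)/h\}\bigr\}.$$

This ramp vanishes near $b$ and near $0$. For small $\varepsilon>0$, the function

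$$\bar X+\varepsilon\operatorname{Re}\bigl(e^{\mathrm i\omega t}P(\mathrm i\omega,L)^{-1}e_1\bigr)$$

is therefore a nonconstant periodic solution. Since $1/h>P(0,0)$, the characteristic has exactly three fixed points when $K$ is large.

*3) Case (O3).* Merge the loop into two segments, each containing a diffusing species:

$$P(\partial,L)X=k(W),\qquad Q(\partial,L)W=g(X).$$

Divide by constants so that $P(0,0)=Q(0,0)=1$. Let $L=\kappa L_0$, where $L_0$ is the unweighted Laplacian of the line $1-2-3-4$. Define

$$H(\omega)=[P(\mathrm i\omega,L)^{-1}]_{24}\,[Q(\mathrm i\omega,L)^{-1}]_{42}.$$

We have $(L_0)_{24}=0$ and $(L_0^2)_{24}=1$. Hence, as $\kappa\to0$ and locally uniformly in $\omega$,

$$\kappa^{-4}H(\omega)\to H_0(\omega):=\tfrac14\,\partial_\lambda^2(1/P)(\mathrm i\omega,0)\;\partial_\lambda^2(1/Q)(\mathrm i\omega,0).$$

With $u_a=d_a/(\mathrm i\omega+\gamma_a)$ and sums over the first segment,

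$$\partial_\lambda^2(1/P)(\mathrm i\omega,0)=\frac{(\sum u_a)^2+\sum u_a^2}{P(\mathrm i\omega,0)}.$$

For $\omega>0$, each nonzero product $u_au_b$ lies in the open lower half-plane. The numerator therefore never vanishes, and its continuous argument goes from $0$ to $-\pi$ as $\omega$ goes from $0$ to $\infty$. The same holds for $Q$. Thus $H_0$ never vanishes, and its argument goes from $0$ to $-2\pi-n\pi/2$.

Fix $\omega_0$ at which this argument is below $-2\pi$. For small $\kappa$, the argument of $H$ equals $-2\pi$ at some $\omega\in(0,\omega_0)$. At that frequency,

$$\delta:=\sqrt{H(\omega)}>0,\qquad \delta=O(\kappa^2).$$

Next define

$$\bar X=P(0,L)^{-1}(0,1,1,\tfrac12)^T,\qquad \bar W=Q(0,L)^{-1}(0,\tfrac12,1,0)^T.$$

Put $b=\partial_\lambda P(0,0)>0$ and $c=\partial_\lambda Q(0,0)>0$. Up to errors $O(\kappa^2)$,

$$\bar X=\bigl(b\kappa,\;1-b\kappa,\;1-\tfrac12b\kappa,\;\tfrac12+\tfrac12b\kappa\bigr)^T,\qquad \bar W=\bigl(\tfrac12c\kappa,\;\tfrac12,\;1-\tfrac32c\kappa,\;c\kappa\bigr)^T.$$

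Take

$$g(x)=\rho\Bigl(\frac12+\frac{x-\bar X_2}{\delta}\Bigr),\qquad k(w)=\rho\Bigl(\frac12+\frac{w-\bar W_4}{\delta}\Bigr).$$

Since $\delta=O(\kappa^2)$, for small $\kappa$ we have $g(\bar X)=(0,\frac12,1,0)^T$ and $k(\bar W)=(0,1,1,\frac12)^T$. Thus $(\bar X,\bar W)$ is an equilibrium.

Near this equilibrium the system is affine. The only nonzero slopes are those of $g$ at node 2 and of $k$ at node 4, and both equal $1/\delta$. The loop gain at frequency $\omega$ is $H(\omega)/\delta^2=1$, so there are small sinusoidal solutions. Finally, $\chi=k\circ g$ is a ramp from $0$ to $1$ whose transition lies inside $(0,1)$. It has exactly three fixed points. ∎

## V. Analysis of Hidden Oscillations

Linearization cannot settle (O4) and (O5). Suppose $n\le4$ and no species other than the first diffuses. An eigenvalue $\mathrm i\omega$ of a Jacobian, with $\omega>0$, would give a vector $u\ne0$ and a diagonal matrix $D\ge0$ such that

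$$\prod_{a\ge2}(\mathrm i\omega+\gamma_a)\,(\mathrm i\omega+\gamma_1+d_1L)u=Du.$$

After multiplication by $u^*$, the left side is nonzero with argument in $(0,2\pi)$, while the right side is nonnegative. This is impossible.

We instead start from periodic signals generated by relays, a device familiar from counterexamples to Kalman's conjecture [16]. We then select the regulatory functions and the orbit together, by a fixed point argument.

### A. From relays to periodic solutions

For the moment we allow the regulatory functions to differ between compartments:

$$[P(\partial,L)X]_i=k_i(W_i),\qquad [Q(\partial,L)W]_i=g_i(X_i). \tag{7}$$

Let $p$ and $q$ be the lengths of the two segments. Write $\mathbb T=\mathbb R/\mathbb Z$, and let $C_0$ be the space of continuous functions on $\mathbb T$ with zero mean, with the uniform norm. Let $\partial^{-r}u$ be the zero-mean periodic function whose $r$th derivative is $u-\int_{\mathbb T}u$.

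**Definition V.1.** An arc $J=(t_-,t_+)\subset\mathbb T$ is *selectable at* $x\in C_0$ if there are nondecreasing piecewise affine functions $g^0,g^1$ with the following properties. Put

$$w^j=\partial^{-q}g^j(x),\qquad\Delta_j=w^j(t_+)-w^j(t_-),\qquad w=|\Delta_1|w^0+|\Delta_0|w^1. \tag{8}$$

1. We have $\Delta_0\Delta_1<0$, so that $w(t_+)=w(t_-)$.
2. The function $w-w(t_-)$ is positive on $J$, negative off $\bar J$, and has nonzero derivative at $t_\pm$.

**Lemma V.1.** Suppose that

$$x^*=\partial^{-p}\sum_{i=1}^N\mu_i1_{J_i}\ne0,\qquad\mu_i>0,$$

and that every $J_i$ is selectable at $x^*$. If $N>1$, assume that the first segment contains a diffusing species and the second contains none. Then (7) has a nonconstant periodic solution on a complete graph with $N$ nodes, for some ramps $k_i$ and nondecreasing piecewise affine $g_i$.

*Proof.* We seek a solution of small period $T$, with $L=(\Lambda/T)(I-\mathbf 1\mathbf 1^T/N)$. Rescale the period to one and absorb powers of $T$ into the regulatory functions. Let $\mathcal P_{T,\Lambda}$ and $\mathcal Q_T$ be the operators that remove the mean and then invert, respectively,

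$$\prod_{a\in S_1}(\partial+T\gamma_a+d_a\Lambda)\qquad\text{and}\qquad\prod_{a\in S_2}(\partial+T\gamma_a).$$

Their Fourier multipliers at the mode $\nu\ne0$ are bounded by $1/(2\pi|\nu|)$. In particular $\mathcal P_{T,\Lambda}:L^2\to C_0$ is compact. Dominated convergence in $\ell^2$ shows that, in operator norm from $L^2$ to $C_0$,

- $\mathcal P_{T,0}\to\partial^{-p}$ as $T\to0$;
- $\mathcal P_{T,\Lambda}\to0$ as $\Lambda\to\infty$, if $S_1$ contains a diffusing species.

The multiplier of $\partial(\mathcal Q_T-\partial^{-q})$ is $O(T/|\nu|)$. Hence $\mathcal Q_T\to\partial^{-q}$ in operator norm from $C(\mathbb T)$ to $C^1(\mathbb T)$.

For $x$ near $x^*$, define $w_i[x]$ by (8), using the two functions that select $J_i$ and replacing $\partial^{-q}$ by $\mathcal Q_T$. The strict conditions of Definition V.1 persist under $C^1$ perturbations of $w^0,w^1$, and equality at the endpoints holds by construction. We can thus fix $c>0$ and a closed ball $\mathcal B\subset C_0$ about $x^*$, of radius $r<\|x^*\|$, with the following property. For all $x\in\mathcal B$ and all small $T$, the function $w_i[x]$ has a common value $\theta_i[x]$ at the endpoints of $J_i$, and

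$$\pm\bigl(w_i[x](t)-\theta_i[x]\bigr)\ge c\operatorname{dist}(t,\partial J_i),$$

with the plus sign on $J_i$ and the minus sign elsewhere.

Set

$$z_i[x]=N\mu_i\,\rho\Bigl(\frac{w_i[x]-\theta_i[x]}{\varepsilon}\Bigr).$$

This function lies between $0$ and $N\mu_i$. It equals $N\mu_i1_{J_i}$ outside a set of measure at most $2\varepsilon/c$. For $X\in\mathcal B^N$, let $\bar z=N^{-1}\sum_iz_i[X_i]$ and

$$\Phi_i(X)=\mathcal P_{T,0}\,\bar z+\mathcal P_{T,\Lambda}\bigl(z_i[X_i]-\bar z\bigr).$$

The map $\Phi$ is continuous and compact. For a constant $C$ independent of $\varepsilon,T,\Lambda$,

$$\|\Phi_i(X)-x^*\|\le C\sqrt\varepsilon+C\|\mathcal P_{T,0}-\partial^{-p}\|+C\|\mathcal P_{T,\Lambda}\|,$$

where the last term is absent if $N=1$. Choose $\varepsilon$ small, then any sufficiently small $T$, then $\Lambda$ large. Then $\Phi(\mathcal B^N)\subset\mathcal B^N$, and Schauder's theorem gives a fixed point $X$. It is nonconstant because $0\notin\mathcal B$.

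Now freeze the coefficients $|\Delta_j|$ and the thresholds $\theta_i$ at their values for $X_i$. This defines functions $g_i=|\Delta_1|g_i^0+|\Delta_0|g_i^1$ and ramps $k_i$. Subtract from each its time average along the orbit. Then $X$ and $W_i=w_i[X_i]$ solve the rescaled system (7) exactly. ∎

### B. Oscillations of an isolated four-species loop

**Proposition V.1.** In case (O4), there are bounded piecewise affine regulatory functions for which (1) is bistable and has a nonconstant periodic solution.

*Proof.* Merge segments so that $p=3$ and $q=1$. Take $N=1$, $J=(-\beta,\beta)$ and $x^*=\partial^{-3}1_J$. The function $x^*$ is odd, so it vanishes at $0$ and $1/2$. Its second derivative $\partial^{-1}1_J$ is positive on $(0,1/2)$. Hence $x^*<0$ on that interval.

Let $g^0(x)=\min\{x,0\}$ and $g^1(x)=\max\{x,0\}$. By oddness,

$$\Delta_1=-\Delta_0=\frac12\Bigl(\int_J|x^*|-2\beta\int_{\mathbb T}|x^*|\Bigr).$$

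As $\beta\to0$, the function $x^*/(2\beta)$ converges uniformly to $\partial^{-3}\delta_0$, where $\delta_0$ is the Dirac mass. The limit is continuous, is not identically zero, and vanishes at $0$. Thus $\Delta_1<0$ for small $\beta$. The function $w=|\Delta_1|\partial^{-1}x^*$ is even and has negative derivative on $(0,1/2)$. Therefore $J$ is selectable at $x^*$, and Lemma V.1 gives the periodic solution.

For bistability, fix a small $\varepsilon$ in that construction and let $T\to0$. In rescaled units, with the one-species segment numbered last,

$$\chi(x)=\frac{k\bigl(g(x)/(T\gamma_4)\bigr)}{T^3\gamma_1\gamma_2\gamma_3}.$$

The two slopes of $g$ stay bounded away from zero, while $g(0)$ and the threshold of $k$ stay bounded. The ramp $k$ rises with slope $1/\varepsilon$ from a value near $-2\beta$ to a value near $1-2\beta$.

For small $T$, the characteristic therefore has slope greater than one on a transition interval that stays in a fixed bounded set. It is constant on either side, with values tending to $-\infty$ and $+\infty$. Hence it has exactly three fixed points. Finally, truncate $g$ outside a large interval. ∎

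### C. Oscillations caused by diffusion within one segment

In case (O5), merging gives $q=2$. We show that a signal with many peaks of different heights allows a compartment to switch on at any prescribed phase.

**Lemma V.2.** Let $q=2$ and $0<\sigma<1/4$. There is a nonempty open set $\mathcal O\subset C_0$ such that every arc of length $\sigma$ is selectable at every $x\in\mathcal O$.

*Proof.* For $\eta>0$, let $\mathcal O_\eta$ consist of the $x\in C_0$ with the following property. For each $j=1,\dots,12$, there is a nonnegative nondecreasing piecewise affine function $h_j$ such that

$$\int_{\mathbb T}h_j(x)=1,\qquad\int_{\operatorname{dist}(t,j/12)\ge\eta}h_j(x(t))\,dt<\eta. \tag{9}$$

This set is open, since $h_j$ can be renormalized.

To see that it is nonempty, add twelve tent functions, the $j$th having center $j/12$, height $j$ and half-width $\varepsilon^j$. Take $h_j(x)$ proportional to $\rho(x-j+1)$. Before normalization, the $j$th tent contributes $\varepsilon^j/j$ to the integral, the higher tents contribute $O(\varepsilon^{j+1})$, and the lower ones contribute nothing. Thus (9) holds for small $\varepsilon$. Subtracting the mean of $x$ only shifts the arguments of the $h_j$.

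Let $x\in\mathcal O_\eta$ and let $J$ have length $\sigma$. Translate time so that $J$ is centered at $1/2$. Among the twelve translated points there are

$$\tau_0\in[-\tfrac18,-\tfrac1{24}],\qquad\tau_1\in[\tfrac1{24},\tfrac18].$$

Let $g^0,g^1$ be the corresponding functions in (9). The operator $\partial^{-2}$ is convolution with the periodic function

$$\Theta(t)=\tfrac1{24}-\tfrac12\bigl(t-\tfrac12\bigr)^2,\qquad0\le t\le1.$$

By (9), $w^j=\Theta(\cdot-\tau_j)+O(\eta)$, uniformly on $\mathbb T$ and in $C^1([\frac14,\frac34])$.

We first check Definition V.1 for the limiting functions $w^j=\Theta(\cdot-\tau_j)$. Direct calculation gives $\Delta_j=\sigma\tau_j$, and these have opposite signs. On $[\frac18,\frac78]$,

$$w(t)=\text{const}-\tfrac12\sigma(\tau_1-\tau_0)\bigl(t-\tfrac12\bigr)^2,$$

so the required inequalities hold there. A point of $[-\frac18,\frac18]$ is within distance $1/4$ of both $\tau_j$. The endpoints of $J$ are at distance at least $\frac38-\frac\sigma2>\frac14$ from both. Since $\Theta$ increases with distance from $0$, we have $w<w(t_\pm)$ on $[-\frac18,\frac18]$.

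All these strict conditions hold uniformly over the compact range of $(\tau_0,\tau_1)$. They persist under perturbations that are small on $\mathbb T$ and $C^1$-small near $t_\pm$. Hence $\mathcal O=\mathcal O_\eta$ works for small $\eta$. ∎

**Proposition V.2.** In case (O5), there are bounded piecewise affine regulatory functions, common to all compartments, for which (1) is bistable and (2) has a nonconstant periodic solution on a complete graph.

*Proof.* *1) A network of different compartments.* Fix an irrational $\sigma\in(0,1/4)$. The continuous function $\phi=\partial^{-p}1_{(0,\sigma)}$ has zero mean, and none of its other Fourier coefficients vanishes. Every zero-mean real trigonometric polynomial is therefore a convolution $\mu*\phi$, with $\mu$ a real trigonometric polynomial. Adding a constant makes $\mu$ positive without changing $\mu*\phi$.

Riemann sums now show that finite positive combinations of translates of $\phi$ are dense in $C_0$. Choose a nonzero such combination $x^*\in\mathcal O$, with $N\ge2$ terms. Lemmas V.1 and V.2 give a nonconstant periodic solution $(X,W)$ of (7), with $L=\lambda(I-\mathbf 1\mathbf 1^T/N)$ for some $\lambda>0$. From now on we use the original time scale.

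*2) Making the compartments identical.* We superimpose a stationary pattern, so that each compartment uses a different part of one regulatory function. Choose $v\perp\mathbf 1$ with distinct nonzero entries. Then $Lv=\lambda v$. Put $b=P(0,\lambda)$ and $c=Q(0,0)$, and let $M$ bound all entries of $X$ and $W$.

For $R>0$, the pair $(X+Rv,W+Rv)$ solves the network equations with common functions $k,g$, provided that

$$k(Rv_i+y)=bRv_i+k_i(y),\qquad g(Rv_i+y)=cRv_i+g_i(y)\qquad\text{for }|y|\le M. \tag{10}$$

Choose $M'>M$ such that $|k_i|\le bM'$ and $|g_i|\le cM'$ on $[-M,M]$ for all $i$. For large $R$, the intervals $(Rv_i-M',Rv_i+M')$ are disjoint. Outside them set $k(w)=bw$ and $g(x)=cx$. Inside them impose (10), and interpolate linearly in the remaining gaps. The choice of $M'$ makes both functions nondecreasing.

*3) Bistability.* Since the first segment contains a diffusing species, $K=P(0,\lambda)/P(0,0)>1$. The characteristic differs from $Kx$ by an amount bounded independently of $R$. It equals $Kx$ when $|x|\le R\min_i|v_i|-M'$. For large $R$, it follows that $\chi(x)/x>1$ for all $x\ne0$.

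Finally, make $g$ and $k$ constant on either side of $[-R',R']$, where $R'>R\max_i|v_i|+M'$. The periodic solution is unchanged, and the fixed points of $\chi$ are exactly $0$ and $\pm KR'$. ∎

Propositions IV.1, V.1 and V.2 cover (O1)–(O5). This completes the proof of Theorem III.1.

## VI. Examples

The table applies Theorem III.1 to standard circuits, with transcriptional control treated as regulatory and all other steps as linear.

| Circuit | Type | Structurally convergent |
|---|---|---|
| Synthase and autoinducer | $(2)$ | Always |
| Autoinduction with one or two further stages | $(3)$, $(4)$ | Iff at most two species diffuse |
| Toggle switch, proteins only | $(1,1)$ | Iff at most one protein diffuses |
| Toggle switch with one explicit mRNA | $(2,1)$ | Iff the protein without an mRNA stage does not diffuse |
| Toggle switch with both mRNAs | $(2,2)$ | Iff nothing diffuses |
| Positive ring of three genes, proteins only | $(1,1,1)$ | Iff nothing diffuses |
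| Positive ring of four genes, proteins only | $(1,1,1,1)$ | Never |
| Any loop with five or more species | any | Never |

These conclusions hold for all rates. Structural convergence of a reduced model therefore need not survive the restoration of an mRNA stage, however fast, or of a second diffusion coefficient, however small. The regulatory functions that produce the oscillation depend on those rates.

## VII. Conclusion

We characterized the positive feedback loops of the form (1) whose undirected diffusive networks converge to the set of equilibria for all regulatory functions satisfying Assumption 1. For each convergent loop, the proof is an integral estimate that needs neither smoothness nor strict monotonicity. For each other loop, we constructed a network of identical bistable compartments with a periodic orbit.

Two questions remain open. Our examples for (O5) use staircase functions, and we do not know whether Hill functions can produce oscillations in that case. We also do not know the corresponding classification for compartments containing several interlocking loops.
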